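\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\expect}[1]{{\Exp}\left[#1\right]}
\newcommand{\h}{\mathsf h}
\newcommand{\C}{\mathsf C}
\newcommand{\Cfb}{\mathsf C_{\rm fb}}
\newcommand{\Cbar}{\overline{\mathsf C}}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{High-SNR Capacity of Highly Oversampled Discrete-Time Channels with Power-Law Gaussian Phase Noise, with and without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

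\maketitle

\begin{abstract}
We consider the discrete-time phase noise channel with rectangular pulses, $L$ samples per symbol, and no amplitude fading.
The phase noise is Gaussian with stationary increments. Its spectral density is locally log-integrable and asymptotic to $\kappa|\omega|^{-p}$ for some $p>1$; Wiener phase noise has $p=2$.
The capacity is found, with and without feedback, up to a term that vanishes as the signal-to-noise ratio (SNR) and $L$ tend to infinity at any relative speed.
For $L=\lceil\SNR^\alpha\rceil$ with $\alpha>0$ the pre-log is $\frac12+\frac{p-1}{2}\min\{\alpha,1/p\}$.
Under a per-codeword power constraint, and for large SNR and $L$, feedback codes whose rate exceeds the formula by a fixed margin are decoded correctly with exponentially small probability.
\end{abstract}

\section{Introduction}
\label{Sec:introduction}

The phase of every practical oscillator wanders at random~\cite{Demir}. At high signal-to-noise ratio (SNR) this wandering limits what phase modulation can carry.
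With one sample per symbol and phase noise of finite entropy rate, the capacity pre-log is only $1/2$~\cite{Lapidoth}.
A receiver that takes $L$ samples per symbol can do better, because it can compare the phases just before and just after a symbol boundary.

This gain has been studied for Wiener phase noise with $L=\lceil\SNR^\alpha\rceil$.
Ghozlan and Kramer~\cite{GK14} achieved pre-log $3/4$ at $\alpha=1/2$.
Barletta and Kramer~\cite{BK} proved, for $0<\alpha\le1$ and a phase variance of $\gamma^2$ per symbol, that
\begin{equation}\label{eq:BK}
 \C\le\frac{1+\alpha}{2}\log\SNR+\frac12\log\frac{\pi}{e\gamma^2}+o(1).
\end{equation}
The best subsequent results that we know of are due to Barletta and Rini. They used a Fisher information bound to show that the pre-log is $\min\{(1+\alpha)/2,3/4\}$~\cite{BR17}, and they also let the linewidth scale with the SNR~\cite{BR20}.
Lower bounds for a model with amplitude fading appear in~\cite{GK17,BK15}.
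These works do not identify the constant term of the capacity, and their converses are weak converses without feedback that rely on the Markov property of the Wiener process.
The effect of oversampling for other phase noise processes is posed as an open problem in~\cite[Sec.~VIII]{GK17}.

In this paper we replace~\eqref{eq:BK} by an asymptotic equality, for the channel of~\cite{BK} and for every Gaussian phase noise with stationary increments whose spectral density has a power-law tail and is locally log-integrable.
The equality holds as the SNR and $L$ tend to infinity at any relative speed.
Its converse part allows feedback, and it is an exponential strong converse under a per-codeword power constraint.
The ceiling $3/4$ on the pre-log turns out to be the case $p=2$ of the ceiling $1-1/(2p)$, where $p$ is the exponent of the tail.

Several ideas are borrowed. We separate an amplitude and a phase channel as in~\cite{GK14,BK}, and bound the latter by Fisher information as in~\cite{BR17}.
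The converse uses an auxiliary output law~\cite{LM} and an exponential moment in the manner of Arimoto~\cite{Arimoto}.
The receiver refines the energy detector and the differential detector of~\cite{GK17}.
Amplitudes with memory were proposed for $L=1$ in~\cite{Khanzadi}.
We add a genie that needs no Markov property, and a closed form, obtained by the classical Wiener--Hopf method, for the information about a phase jump between symbols of unequal amplitudes.

Sec.~\ref{Sec:system} gives the model and Sec.~\ref{Sec:result} states the result. The upper and lower bounds are proved in Secs.~\ref{Sec:upper} and~\ref{Sec:lower}. Sec.~\ref{Sec:discussion} evaluates the formula, and Sec.~\ref{Sec:conclusion} concludes. Four lemmas are proved in the Appendices.

\emph{Notation:} We write $j=\sqrt{-1}$, $x^\star$ for the complex conjugate, $\angle x$ for the phase, and $[x]^+=\max\{x,0\}$.
The operators $\oplus$ and $\ominus$ add and subtract modulo $[-\pi,\pi)$, and $X_1^M=(X_1,\ldots,X_M)$.
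Expectation, differential entropy and mutual information are $\Exp$, $\h$ and $I$. Logarithms are natural.
The Fourier transform of a function on $\ZZ$ or $\RR$ is $\hat f(x)=\sum_nf(n)e^{-jxn}$ or $\int f(t)e^{-jxt}\diff t$.
The $\ell^2$ or $L^2$ norms of $f$ over $\{t\le0\}$ and $\{t>0\}$ are $\|f\|_-$ and $\|f\|_+$.

\section{System model}
\label{Sec:system}

\subsection{Signals and Receiver}
The symbol time is $1$, the sampling time is $\Delta=1/L$, and $P=\SNR$. For inputs $X_k=A_ke^{j\Phi_k}$ with $A_k\ge0$, the outputs are
\begin{equation}\label{eq:model}
 Y_n=b\,X_{\lceil n/L\rceil}\,e^{j\Theta_n}+W_n,\qquad b=\sqrt{P\Delta},\qquad n=1,\ldots,ML.
\end{equation}
Here $\Theta_n=\Theta((n-1)\Delta)$. The $W_n$ are independent and identically distributed (iid) circularly symmetric Gaussian variables of unit variance, independent of $\Theta$.
The power constraint is
\begin{equation}\label{eq:power}
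 \sum_{k=1}^M\expect{A_k^2}\le M.
\end{equation}
For a Wiener process $\Theta$ this is the channel analyzed in~\cite{BK}, with the input rescaled.
We call $\Psi_k=\Phi_{k+1}\ominus\Phi_k$ the $k$th phase jump.

\subsection{Phase Noise}
The phase $\Theta(0)$ is uniform on $[-\pi,\pi)$. It is independent of $\Theta(\cdot)-\Theta(0)$, which is a zero-mean Gaussian process with stationary increments and
\begin{equation}\label{eq:structure}
 \Xi(t)=\expect{(\Theta(t)-\Theta(0))^2}=\frac1\pi\int_\RR(1-\cos\omega t)\,S(\omega)\diff\omega .
\end{equation}
The spectral density $S\ge0$ is even, with $\int\min\{1,\omega^2\}S(\omega)\diff\omega<\infty$, and it does not depend on $P$ or $L$. We assume that
\begin{itemize}
 \item[(A1)] $|\omega|^pS(\omega)\to\kappa$ as $|\omega|\to\infty$, for some $p>1$ and $0<\kappa<\infty$;
 \item[(A2)] $\log S$ is integrable on bounded intervals.
\end{itemize}
Wiener phase noise has $S(\omega)=\gamma^2/\omega^2$.
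Fix $\omega_0\ge2\pi$ such that $\kappa/2\le|\omega|^pS(\omega)\le2\kappa$ for $|\omega|\ge\omega_0$. Splitting~\eqref{eq:structure} at $\omega_0$ gives
\begin{equation}\label{eq:holder}
 \Xi(t)=O\big(|t|^{\min\{p-1,1\}}\big),\qquad t\to0.
\end{equation}
The increments $N_n=\Theta_{n+1}-\Theta_n$ satisfy, for every finitely supported real sequence $c$,
\begin{equation}\label{eq:increments}
 \Var\Big(\sum_nc_nN_n\Big)=\frac{\Delta^2}{2\pi}\int_{-\pi L}^{\pi L}|\hat c(\omega\Delta)|^2S_N(\omega)\diff\omega,\qquad
 S_N(\omega)=4L^2\sin^2\Big(\frac{\omega}{2L}\Big)\sum_{m\in\ZZ}S(\omega+2\pi Lm).
\end{equation}
Note that $S_N(\omega)\ge(4/\pi^2)\,\omega^2S(\omega)$ for $|\omega|\le\pi L$.

\subsection{Capacities and Codes}
The capacity is $\C=\liminf_{M}M^{-1}\sup I(X_1^M;Y_1^{ML})$, where the supremum is over inputs that are independent of the noises and satisfy~\eqref{eq:power}.
With feedback, $X_k$ is a function of $Y_1^{(k-1)L}$ and of a message $U$ that is independent of the noises.
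We set $\Cfb=\limsup_MM^{-1}\sup I(U;Y_1^{ML})$, where the supremum is over all $U$ and all such encoders that satisfy~\eqref{eq:power}. Clearly $\C\le\Cfb$.

A \emph{code} of rate $R$, with or without feedback, has $\lceil e^{MR}\rceil$ equiprobable messages and satisfies $\sum_kA_k^2\le M$ with probability one.

\section{Capacity at high SNR}
\label{Sec:result}

\subsection{The Result}
We use two time axes $\TT$. Each has a frequency set $\Omega$, an operator $D$ with symbol $d$, and a weight $\sigma$:
\begin{align*}
 \TT=\ZZ:&\quad\Omega=[-\pi,\pi],& Dw(n)&=w(n)-w(n-1),& d(x)&=1-e^{-jx},&\sigma(x)&=|d(x)|^2\sum_{m\in\ZZ}|x+2\pi m|^{-p},\\
 \TT=\RR:&\quad\Omega=\RR,& Dw&=w',& d(x)&=jx,&\sigma(x)&=|x|^{2-p}.
\end{align*}
Define
\begin{equation}\label{eq:J}
 J_\TT(r)=\frac1{2\pi}\int_\Omega\frac{\diff x}{\sigma(x)+r|d(x)|^2},\qquad
 J_\TT(r,r')=\int_0^1J_\TT\big(yr+(1-y)r'\big)\diff y .
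\end{equation}
Since $p>1$, $J_\TT(r)$ is finite for $r>0$, and so is $J_\ZZ(0)$.
For a positive symmetric function $K$ on $(0,\infty)^2$, let $\rho_\lambda(K)$ be the norm of the integral operator on $L^2(0,\infty)$ with kernel
\begin{equation}\label{eq:kernel}
 \sqrt{K(a,a')}\;e^{-\lambda(a^2+a'^2)/2},
\end{equation}
and put $\Gamma(K)=\inf_{\lambda>0}\{\lambda+\log\rho_\lambda(K)\}$. Our formula is
\begin{equation}\label{eq:Cstar}
 \C^*(P,L)=\frac12\log\frac{2P}{e^2}+\Gamma(K_{P,L}),\qquad
 K_{P,L}(a,a')=\frac{L^{p-1}}{\kappa}\,J_\ZZ\Big(\frac{L^p}{2\kappa Pa^2},\frac{L^p}{2\kappa Pa'^2}\Big).
\end{equation}
The function $K_{P,L}$ plays the role of the Fisher information about a phase jump between symbols of amplitudes $a$ and $a'$.

\begin{theorem}\label{th:main}
Assume (A1) and (A2). For every $\eta>0$ there is a $P_0$, depending on $\eta$ and $S$, such that the following hold whenever $P\ge P_0$ and $L\ge P_0$.
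\begin{enumerate}
 \item $\C^*-\eta\le\C\le\Cfb\le\C^*+\eta$.
 \item There are codes of rate $\C^*-\eta$ without feedback whose error probability vanishes as $M\to\infty$.
 \item For every $R>\C^*+\eta$ there is a $c>0$ such that, for all large $M$, every feedback code of rate $R$ is decoded correctly with probability at most $e^{-cM}$.
\end{enumerate}
\end{theorem}

Explicit forms of $\C^*$ are given in~\eqref{eq:slow} and~\eqref{eq:fast}.

\subsection{The Two Regimes}
By passing to subsequences, it suffices to prove the theorem along sequences $P,L\to\infty$ for which $L^p/(\kappa P)$ has a limit in $[0,\infty]$.
\begin{itemize}
 \item If the limit is finite, call it $s$, and set $\TT=\ZZ$ and $\ell=1$.
 \item If it is infinite, set $s=1$, $\TT=\RR$ and $\ell=\lceil L(\kappa P)^{-1/p}\rceil$. Then $\ell\to\infty$.
\end{itemize}
In both regimes we define a time scale $\tau$ and a phase scale $\varepsilon$, which satisfy
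\begin{equation}\label{eq:scales}
 \tau=\ell\Delta\to0,\qquad\varepsilon^2=\kappa\tau^{p-1}\to0,\qquad s_P=\frac1{P\tau\varepsilon^2}\to s.
\end{equation}
From now on, $o(\cdot)$, $O(\cdot)$ and ``eventually'' refer to such a sequence, uniformly in $M$, $k$ and the encoder. Put
\begin{equation}\label{eq:Cbar}
 K(a,a')=J_\TT\Big(\frac{s}{2a^2},\frac{s}{2a'^2}\Big),\qquad
 \Cbar=\frac12\log\frac{2P}{e^2\varepsilon^2}+\Gamma(K).
\end{equation}

\begin{lemma}\label{lem:Gamma}
We have $\C^*=\Cbar+o(1)$. Moreover, for every $\eta>0$ there is a stationary ergodic Markov chain $\{A_k\}$ on a compact interval ${\cal I}\subset(0,\infty)$, with positive continuous marginal and transition densities, such that $\expect{A_1^2}<1$ and
\begin{equation}\label{eq:chain}
 \h(A_2|A_1)+\tfrac12\expect{\log K(A_1,A_2)}\ge\Gamma(K)-\eta .
\end{equation}
\end{lemma}

\subsection{Profiles and Windows}
The two bounds use two dual families of test functions on $\TT$. All of them are real, and smooth if $\TT=\RR$. We sample them as $g[n]=g(n/\ell)$.

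A \emph{profile} is a function $g$ that is zero far to the left and equals a constant $g(\infty)$ far to the right. It is a \emph{unit profile} if $g(\infty)=1$.
Its \emph{residual} $g^\circ=g(\infty)1_{\{t>0\}}-g$ has compact support.
With $\dot g(n)=g(n+1)-g(n)$ on $\ZZ$ and $\dot g=g'$ on $\RR$, profiles carry the Euclidean norm
\[
 \|g\|_\sigma^2=\frac1{2\pi}\int_\Omega\frac{|\hat{\dot g}|^2}{\sigma}\diff x .
\]
A \emph{window} is a function $w$ obtained by applying $f\mapsto f-f(\cdot-1)$ to a compactly supported function $\lceil p\rceil$ times. Its cost is
\[
 {\cal E}(w;r_-,r_+)=\frac1{2\pi}\int_\Omega|\hat w|^2\sigma\diff x+r_-\|Dw\|_-^2+r_+\|Dw\|_+^2 .
\]

\begin{lemma}\label{lem:WH}
For $r_-,r_+>0$,
\begin{align}
 \inf_{\text{unit profiles }u}\Big\{\|u\|_\sigma^2+\frac{\|u^\circ\|_-^2}{r_-}+\frac{\|u^\circ\|_+^2}{r_+}\Big\}&\le J_\TT(r_-,r_+),\label{eq:primal}\\
 \inf_{\text{windows }w,\ w(0)=1}{\cal E}(w;r_-,r_+)&\le\frac1{J_\TT(r_-,r_+)}.\label{eq:dual}
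\end{align}
If $\TT=\ZZ$, then~\eqref{eq:dual} also holds for $r_-=r_+=0$.
\end{lemma}

\section{Upper bound on capacity}
\label{Sec:upper}

Fix $0<\eta<1$ and put $\theta=\eta/8$. We find a $\lambda'>0$ with the following property. Eventually, for all large $M$, there is a density $\qq$ on the outputs such that
\begin{equation}\label{eq:moment}
 \expect{\left.\Big(\frac{\pp(Y_1^{ML}|U)}{\qq(Y_1^{ML})}\Big)^{\theta}e^{-\theta\lambda'\sum_k(A_k^2-1)}\,\right|U}\le e^{\theta M(\Cbar+22\eta)}
\end{equation}
for every feedback encoder, whatever its power. Here $\pp$ is the true output density.

This bound gives both converse statements. Under~\eqref{eq:power},
\[
 I(U;Y_1^{ML})\stackrel{(a)}{\le}\expect{\log\frac{\pp(Y_1^{ML}|U)}{\qq(Y_1^{ML})}}\stackrel{(b)}{\le}M(\Cbar+22\eta),
\]
where $(a)$ holds because relative entropy is nonnegative, and $(b)$ is Jensen's inequality applied to~\eqref{eq:moment}.
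For a code with disjoint decoding sets ${\cal D}_U$, the probability of correct decoding is
\[
 \Exp\int_{{\cal D}_U}\pp\stackrel{(a)}{\le}\Big(\Exp\int\pp^{1+\theta}\qq^{-\theta}\Big)^{\frac1{1+\theta}}\Big(\Exp\int_{{\cal D}_U}\qq\Big)^{\frac\theta{1+\theta}}
 \stackrel{(b)}{\le}e^{-\frac{\theta}{1+\theta}M(R-\Cbar-22\eta)},
\]
where $(a)$ is H\"older's inequality, and $(b)$ uses~\eqref{eq:moment} and $\sum_kA_k^2\le M$.

We fix the value of $U$. Until Sec.~\ref{subsec:lowfreq} we also assume that
\begin{equation}\label{eq:floor}
 \inf_{0<|\omega|\le\omega_0}\omega^2S(\omega)>0 .
\end{equation}

\subsection{Choice of Profiles}
For a finite set ${\cal V}$ of unit profiles and real $a,a'$, let
\[
 K_{\cal V}(a,a')=\min_{u\in{\cal V}}\Big\{\|u\|_\sigma^2+\frac2s\big(a^2\|u^\circ\|_-^2+a'^2\|u^\circ\|_+^2\big)\Big\}.
\]
If $s=0$ we take ${\cal V}=\{1_{\{t>0\}}\}$ and omit the second term. The residual is then zero and $K_{\cal V}=J_\ZZ(0)=K$.
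In all cases $K_{\cal V}$ is bounded away from zero, and $\log K_{\cal V}$ is Lipschitz on $\RR^2$.

Choose $\lambda>0$ with $\lambda+\log\rho_\lambda(K)\le\Gamma(K)+\eta$, and set $\lambda'=\lambda+\eta$. For $\Lambda>0$ consider the kernel on $\RR^2$
\[
 \mathsf k(a,a')=\sqrt{K_{\cal V}(a,a')}\,\exp\Big(-\frac\lambda2(a^2+a'^2)-\Lambda[-a]^+-\Lambda[-a']^+\Big).
\]
By~\eqref{eq:primal}, there is an increasing sequence of sets ${\cal V}$ along which $\lim K_{\cal V}\le K$ at all positive rational pairs.
This extends to all positive pairs, because $K_{\cal V}$ is monotone there and $K$ is continuous.
As ${\cal V}$ and $\Lambda$ grow, $\mathsf k$ therefore converges in Hilbert--Schmidt norm to a nonnegative kernel that is at most~\eqref{eq:kernel} on the positive quadrant and zero almost everywhere outside it.
We can thus fix ${\cal V}$ and $\Lambda$ such that
\begin{equation}\label{eq:choice}
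 \|\mathsf k\|_{\rm op}\le e^\eta\rho_\lambda(K),\qquad 2\pi+2/\Lambda\le2\pi e^\eta .
\end{equation}

\subsection{A Genie-Aided Receiver}
Let ${\cal G}$ be the linear span of ${\cal V}$. Let $G_1,\ldots,G_{M-1}$ be iid Gaussian elements of ${\cal G}$ with density proportional to $\exp(-(1+\eta)\|g\|_\sigma^2/(2\varepsilon^2))$.
The next lemma takes the place of the Markov property. It says that the phase noise contains an independent random profile at each symbol boundary.

\begin{lemma}\label{lem:split}
Assume~\eqref{eq:floor}. Eventually, for every $M$, the phase noise can be realized as
\begin{equation}\label{eq:split}
 \Theta_n=\Theta_1+\Theta_n^\perp+\sum_{k=1}^{M-1}G_k[n-kL],\qquad n=1,\ldots,ML,
\end{equation}
where $\Theta_1$, the vector $\Theta^\perp$, and $G_1,\ldots,G_{M-1}$ are independent.
\end{lemma}

The genie gives the receiver $\Theta^\perp$, the uniform phase $\beta_1=\Phi_1\oplus\Theta_1$, and the real numbers
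\[
 B_k=\Psi_k+G_k(\infty),\qquad k=1,\ldots,M-1.
\]
With $\beta_k=\beta_1+\sum_{l<k}B_l$, the receiver rotates the samples of symbol $k$ to obtain
\begin{equation}\label{eq:rotated}
 Y'_n=Y_ne^{-j(\beta_k+\Theta_n^\perp)}=bA_k\exp\Big(-j\sum_lG_l^\circ[n-lL]\Big)+W'_n .
\end{equation}
The rotation of $W_n$ depends only on $(\Theta_1,\Theta^\perp,G_1^{M-1})$ and on earlier additive noise.
Hence the $W'_n$ are again iid circularly symmetric Gaussian, and independent of $(\Theta_1,\Theta^\perp,G_1^{M-1})$.

Choose an integer $t_0\ge1$ such that all residuals in ${\cal G}$ vanish outside $(-t_0,t_0)$, and let $n_0=t_0\ell$. Then $n_0/L=t_0\tau\to0$.
The \emph{boundary block} $Z_k$ consists of the samples
\begin{equation}\label{eq:Z}
 Z_k[n]=Y'_{kL+n}=bA_{k,n}e^{-jG_k^\circ[n]}+W'_{kL+n},\qquad -n_0<n\le n_0,
\end{equation}
where $A_{k,n}=A_k$ for $n\le0$ and $A_{k,n}=A_{k+1}$ for $n>0$.
Let $\pp(z|a,a',g)$ be the density of~\eqref{eq:Z} for fixed real amplitudes $a,a'$ and $G_k=g$, and let $\pp(z|a,a')$ be its average over $G_k$.

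The other $L_k\ge L-2n_0$ samples of symbol $k$ equal $bA_k+W'_n$. They are equivalent to independent pure-noise coordinates together with the average of $\re Y'_n/b$, which is
\[
 \hat A_k=A_k+\varsigma_k\xi_k,\qquad\varsigma_k^2=\frac1{2b^2L_k}=\frac{1+o(1)}{2P},
\]
with iid standard Gaussian $\xi_k$.

We need two $\sigma$-fields. Let ${\cal H}_k$ be generated by $\Theta_1$, $\Theta^\perp$, $G_1^{k-1}$ and the noise $W'$ of symbols $1,\ldots,k-1$.
Let ${\cal F}_k$ be generated by ${\cal H}_k$, $Z_k$, and the noise $W'$ of symbols $k$ and $k+1$ outside block $k$.
The variables $X_k,X_{k+1},\hat A_k,\hat A_{k+1}$ are ${\cal F}_k$-measurable.
The input $X_{k+1}$ depends on $G_k$ only through the left half of $Z_k$. By Bayes' rule, the density of $G_k$ given ${\cal F}_k$ is therefore proportional to $e^{-V_k(g)}$, where
\begin{equation}\label{eq:V}
 V_k(g)=\frac{(1+\eta)\|g\|_\sigma^2}{2\varepsilon^2}+\sum_n\big|Z_k[n]-bA_{k,n}e^{-jg^\circ[n]}\big|^2 .
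\end{equation}
Let $f_k$ be the density of $G_k(\infty)$ given ${\cal F}_k$.

\subsection{The Auxiliary Output Law}
Let $\mathsf P$ be the true law of the genie-aided output. Define a law $\mathsf Q$, which does not depend on the message or the encoder, as follows.
\begin{itemize}
 \item The variables $\Theta^\perp$, $\beta_1$ and the pure-noise coordinates have their true law and are independent of the rest.
 \item The vector $\hat A_1^M$ has a density $\qq_A$ proportional to $e^{-\lambda(a_1^2+a_M^2)/2}\prod_{k<M}\mathsf k(a_k,a_{k+1})$.
 \item Given $\hat A_1^M$, the blocks $Z_k$ are independent with densities $\pp(\cdot|\hat A_k,\hat A_{k+1})$.
 \item The $B_k$ are iid and independent of the rest, with density $\qq_B(x)=e^{-\Lambda[|x|-\pi]^+}/(2\pi+2/\Lambda)$.
\end{itemize}

To factor $\mathsf P$, reveal $\Theta^\perp$ and $\beta_1$ first. Then, for each symbol $k$, reveal in this order its samples outside the blocks, the right half of $Z_{k-1}$, the number $B_{k-1}$, and the left half of $Z_k$.
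The input $X_k$ is a function of what was revealed before symbol $k$, and $G_k$ is independent of everything revealed before the left half of $Z_k$.
Multiplying the conditional densities gives
\begin{equation}\label{eq:density}
 \log\frac{\diff\mathsf P}{\diff\mathsf Q}=
 \underbrace{\sum_{k=1}^M\log\frac{e^{-\xi_k^2/2}}{\sqrt{2\pi}\,\varsigma_k}-\log\qq_A(\hat A_1^M)}_{\imath_{||}}
 +\underbrace{\sum_{k=1}^{M-1}\Big(\log\frac{\pp(Z_k|A_k,A_{k+1})}{\pp(Z_k|\hat A_k,\hat A_{k+1})}+\log\frac{f_k(G_k(\infty))}{\qq_B(B_k)}\Big)}_{\imath_\angle}.
\end{equation}
Write $K_k=K_{\cal V}(A_k,A_{k+1})$. We bound~\eqref{eq:density} by explicit terms plus four families of remainders $\iota_{i,k}$. Each $\iota_{i,k}$ will be ${\cal H}_{k+2}$-measurable and will eventually satisfy
\begin{equation}\label{eq:iota}
 \expect{e^{\eta\iota_{i,k}}\,|\,{\cal H}_k}\le e^{4\eta^2},\qquad i=1,2,3,4 .
\end{equation}

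\subsection{The Amplitude Channel}
The normalizing constant of $\qq_A$ is at most $\sqrt{\pi/\lambda}\,\|\mathsf k\|_{\rm op}^{M-1}$.
We have $[-\hat A_k]^+\le\varsigma_k|\xi_k|$ and $\lambda\hat A_k^2\le\lambda'A_k^2+O(\varsigma_k^2)\xi_k^2$.
Using also~\eqref{eq:choice} and the Lipschitz property of $\log K_{\cal V}$, we obtain
\begin{equation}\label{eq:amplitude}
 \imath_{||}\le M\Big(\frac12\log\frac P{\pi e}+\log\rho_\lambda(K)+\eta\Big)+\lambda'\sum_{k=1}^MA_k^2-\frac12\sum_{k=1}^{M-1}\log K_k+\sum_{k=1}^M\iota_{1,k}+O(1),
\end{equation}
where $\iota_{1,k}=(1-\xi_k^2)/2+o(1)(1+\xi_k^2)$ with a deterministic $o(1)$.
The variable $\xi_k$ is independent of ${\cal H}_k$, and $\expect{e^{\eta\iota_{1,k}}}\to e^{\eta/2}(1+\eta)^{-1/2}\le e^{\eta^2/4}$. This proves~\eqref{eq:iota} for $i=1$.

\subsection{The Phase Channel}
Since $|\Psi_k|\le\pi$, the definition of $\qq_B$ and~\eqref{eq:choice} give
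\begin{equation}\label{eq:phase}
 \imath_\angle\le(M-1)\Big(\frac12\log\frac{2\pi}{e\varepsilon^2}+\eta\Big)+\frac12\sum_{k=1}^{M-1}\log K_k+\sum_{k=1}^{M-1}(\iota_{2,k}+\iota_{3,k}+\iota_{4,k}),
\end{equation}
where
\[
 \iota_{2,k}=\Lambda|G_k(\infty)|,\qquad
 \iota_{3,k}=\log\frac{\pp(Z_k|A_k,A_{k+1})}{\pp(Z_k|\hat A_k,\hat A_{k+1})},\qquad
 \iota_{4,k}=\log f_k(G_k(\infty))+\frac12\log\frac{2\pi e\varepsilon^2}{K_k}.
\]
The Gaussian variable $G_k(\infty)$ has variance $O(\varepsilon^2)$ and is independent of ${\cal H}_k$, so~\eqref{eq:iota} holds for $i=2$.

For $i=3$, let ${\cal L}_k=\pp(Z_k|A_k,A_{k+1},G_k)/\pp(Z_k|\hat A_k,\hat A_{k+1},G_k)$.
By~\eqref{eq:V}, $e^{-\iota_{3,k}}=\expect{{\cal L}_k^{-1}|{\cal F}_k}$.
Given $({\cal H}_k,G_k,\xi_k,\xi_{k+1})$, the variable $\log{\cal L}_k$ is Gaussian with mean
\[
 \mu_k=b^2n_0\big(\varsigma_k^2\xi_k^2+\varsigma_{k+1}^2\xi_{k+1}^2\big)=O(\tau)(\xi_k^2+\xi_{k+1}^2)
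\]
and variance $2\mu_k$. Indeed, it involves the amplitudes only through the differences $\hat A-A$. Hence
\[
 \expect{e^{\eta\iota_{3,k}}|{\cal H}_k}\stackrel{(a)}{\le}\expect{{\cal L}_k^\eta|{\cal H}_k}=\expect{e^{\eta(1+\eta)\mu_k}}\to1,
\]
where $(a)$ holds because $x\mapsto x^{-\eta}$ is convex.

For $i=4$ we use the following consequence of Stam's inequality.

\begin{lemma}\label{lem:Renyi}
Let $f$ be a smooth positive density on $\RR$ with finite variance and finite Fisher information $\mathsf I(f)=\int f'^2/f$. Then, for $0<\eta<1$,
\[
 \int f^{1+\eta}\le e^{2\eta^2}\Big(\frac{\mathsf I(f)}{2\pi e}\Big)^{\eta/2}.
\]
\end{lemma}

The sum in~\eqref{eq:V} is bounded in $g$ together with all its derivatives, so the lemma applies to $f_k$.
Let $u\in{\cal V}$ attain the minimum that defines $K_k$; this choice is ${\cal F}_k$-measurable. Write $\partial_u$ for the derivative in the direction $u$. Then
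\begin{equation}\label{eq:fisher}
 \mathsf I(f_k)\stackrel{(a)}{\le}\expect{(\partial_uV_k(G_k))^2|{\cal F}_k}\stackrel{(b)}{=}\expect{\partial_u^2V_k(G_k)|{\cal F}_k},
\end{equation}
where $(a)$ holds because $u(\infty)=1$, so that $-f_k'/f_k$ is the conditional mean of $\partial_uV_k(G_k)$ given ${\cal F}_k$ and $G_k(\infty)$, and $(b)$ is an integration by parts.
From~\eqref{eq:Z} and~\eqref{eq:V},
\begin{equation}\label{eq:second}
 \partial_u^2V_k(G_k)=\frac{(1+\eta)\|u\|_\sigma^2}{\varepsilon^2}+2b^2\sum_nA_{k,n}^2u^\circ[n]^2+2b\sum_nA_{k,n}u^\circ[n]^2\re\big(W'_{kL+n}e^{jG_k^\circ[n]}\big).
\end{equation}

On each side of the boundary, $\sum_nu^\circ[n]^2=(1+o(1))\,\ell\|u^\circ\|_\pm^2$. Also $b^2\ell=1/(s_P\varepsilon^2)$ by~\eqref{eq:scales}.
The first two terms of~\eqref{eq:second} thus eventually add up to at most $(1+2\eta)K_k/\varepsilon^2$, for all amplitudes. If $s=0$, only the first term is present.

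The part of the third term that comes from one side equals
\[
 \Big(2b^2\sum_nA_{k,n}^2u^\circ[n]^4\Big)^{1/2}\zeta_{u,\pm},
\]
where the sum is over that side. For each \emph{fixed} $u$, the variable $\zeta_{u,\pm}$ is standard Gaussian (or zero) and independent of ${\cal H}_k$.
Its coefficient is $O(\sqrt{K_k}/\varepsilon)$ by the preceding bound.
Since $K_k$ is bounded away from zero,
\[
 \frac{\varepsilon^2}{K_k}\partial_u^2V_k(G_k)\le1+2\eta+O(\varepsilon)\sum_{u'\in{\cal V}}\big(|\zeta_{u',-}|+|\zeta_{u',+}|\big).
\]
The right-hand side does not involve the encoder. By~\eqref{eq:fisher}, $\expect{\varepsilon^2\mathsf I(f_k)/K_k|{\cal H}_k}\le1+3\eta$ eventually. Therefore
\[
 \expect{e^{\eta\iota_{4,k}}|{\cal H}_k}
 \stackrel{(a)}{=}\expect{\left.\Big(\frac{2\pi e\varepsilon^2}{K_k}\Big)^{\eta/2}\int f_k^{1+\eta}\,\right|{\cal H}_k}
 \stackrel{(b)}{\le}e^{2\eta^2}(1+3\eta)^{\eta/2}\le e^{4\eta^2},
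\]
where $(a)$ follows by conditioning on ${\cal F}_k$, and $(b)$ by Lemma~\ref{lem:Renyi} and Jensen's inequality. This completes the proof of~\eqref{eq:iota}.

\subsection{Combining the Two Channels}
The terms $\log K_k$ cancel when~\eqref{eq:amplitude} and~\eqref{eq:phase} are added. By the choice of $\lambda$, for all large $M$,
\[
 \log\frac{\diff\mathsf P}{\diff\mathsf Q}-\lambda'\sum_k(A_k^2-1)\le M(\Cbar+5\eta)+\sum_{i,k}\iota_{i,k}.
\]
Split the last sum into eight parts according to $i$ and the parity of $k$.
In each part, \eqref{eq:iota} can be applied by successive conditioning, because $\iota_{i,k}$ is ${\cal H}_{k+2}$-measurable.
H\"older's inequality with eight factors then gives $\expect{\exp(\theta\sum_{i,k}\iota_{i,k})}\le e^{16\theta\eta M}$.

This proves~\eqref{eq:moment} for the genie-aided output, with $21\eta$ in place of $22\eta$.
The vector $Y_1^{ML}$ is a fixed function of that output; let $\qq$ be its density under $\mathsf Q$.
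Then $\pp/\qq$ is the $\mathsf Q$-conditional mean of $\diff\mathsf P/\diff\mathsf Q$ given $Y_1^{ML}$, and $\sum_kA_k^2$ is a function of $Y_1^{ML}$.
By the convexity of $x\mapsto x^{1+\theta}$, the same bound holds for $Y_1^{ML}$.

\subsection{Removing the Assumption on Low Frequencies}\label{subsec:lowfreq}
For a general $S$, let $S'(\omega)=S(\omega)+\delta_0\,\omega^{-2}1_{\{|\omega|\le\omega_0\}}$ with $\delta_0>0$. This density satisfies~\eqref{eq:floor} and has the same $\kappa$ and $p$.
Let $\Sigma\preceq\Sigma'$ be the covariance matrices of $N_1^{ML-1}$ under $S$ and $S'$.
The first Gaussian density is pointwise at most $(\det\Sigma'/\det\Sigma)^{1/2}$ times the second.
The output law given the message and the phase noise is the same in both channels. So the output densities satisfy $\pp\le(\det\Sigma'/\det\Sigma)^{1/2}\pp'$ for every feedback encoder.

Szeg\H{o}'s theorem~\cite{GS} states that the $n\times n$ Toeplitz matrices with a nonnegative, integrable and log-integrable symbol have $n^{-1}\log\det$ converging to the mean of the logarithm of the symbol.
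By~\eqref{eq:increments} and (A2), for $\pi L>\omega_0$,
\[
 \lim_{M\to\infty}\frac1M\log\frac{\det\Sigma'}{\det\Sigma}=\frac1{2\pi}\int_{-\pi L}^{\pi L}\log\frac{S'_N}{S_N}\diff\omega
 \le\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\log\Big(1+\frac{\delta_0}{\omega^2S(\omega)}\Big)\diff\omega .
\]
By (A2) and dominated convergence, we can fix $\delta_0$, independently of $P$ and $L$, so that the last expression is below $\theta\eta$.
Then $\pp^{1+\theta}\le e^{\theta\eta M}\pp'^{\,1+\theta}$ for large $M$.
The left-hand side of~\eqref{eq:moment} is the integral of $\pp^{1+\theta}\qq^{-\theta}e^{-\theta\lambda'\sum_k(A_k^2-1)}$ over the outputs.
Hence the bound for $S'$ with $21\eta$ gives~\eqref{eq:moment} for $S$.

\section{Lower bound on capacity}
\label{Sec:lower}

Fix $\eta>0$. The amplitudes are the Markov chain of Lemma~\ref{lem:Gamma}. The phases are iid, uniform, and independent of the amplitudes. There is no feedback.

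In the next two subsections we condition on the input, and all estimates are uniform over amplitudes in ${\cal I}$.
We say that an error $E$ has \emph{size at most $v$} if $|E|\le E'+E''$ with $E',E''\ge0$, $\expect{E'^2}\le(1+o(1))v^2$ and $\expect{E''}=o(v)$.

\subsection{The Amplitude Channel}
Group the samples of symbol $k$ into runs of $n_1=\lceil L(\log P)/P\rceil$ consecutive samples, and discard an incomplete last run.
A run lasts $\delta=n_1\Delta\to0$, and there are $m_1=\lfloor1/\delta\rfloor\le P/\log P$ runs.
The sum of run $i$, divided by $\sqrt{n_1}$, is $\bar Y_i=\sqrt{P\delta}\,X_kF_i+\bar W_i$.
Here $F_i$ is the average of $e^{j\Theta_n}$ over the run, and the $\bar W_i$ are distributed as the $W_n$.
We claim that $\bar F=m_1^{-1}\sum_i|F_i|^2$ satisfies
\begin{equation}\label{eq:Fbar}
 \Exp\bar F\to1,\qquad\Exp|\bar F-\Exp\bar F|=o(P^{-1/2}).
\end{equation}

If $n_1=1$, then $\bar F=1$. Otherwise $\delta\le2(\log P)/P$.
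The variable $\bar F\le1$ is an average, over pairs $t,t'$ with $|t-t'|<\delta$, of $m_1^{-1}\sum_i\cos\zeta_i$, where $\zeta_i=\Theta(i\delta+t)-\Theta(i\delta+t')$.
By~\eqref{eq:holder}, $\Exp(1-\bar F)=O(\delta^{\min\{p-1,1\}})$. This proves the first claim, and it proves the second if $p>3/2$.

For $p\le3/2$, let $c_i$ be the autocovariance of $\{\zeta_i\}$. The covariance of $\cos\zeta_0$ and $\cos\zeta_i$ is $e^{-c_0}(\cosh c_i-1)\le c_i^2/2$.
The frequencies $|\omega|\le\omega_0$ contribute $O(\delta^2)$ to each $c_i$.
The other frequencies contribute a sequence whose spectral density on $[-\pi,\pi]$ is at most
\[
 2\kappa\,\delta^{p-1}\sum_m\min\{4,(x+2\pi m)^2\}\,|x+2\pi m|^{-p}=O(\delta^{p-1}).
\]
By Parseval's identity its sum of squares is $O(\delta^{2p-2})$.
Hence $\Var\bar F=O(\delta^4+\delta^{2p-1})=o(1/P)$, which proves~\eqref{eq:Fbar}.

The receiver computes ${\cal T}_k=\sum_i(|\bar Y_i|^2-1)/(P\delta m_1\Exp\bar F)$ and $\check A_k=\sqrt{[{\cal T}_k]^+}$. We have
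\[
 {\cal T}_k-A_k^2=\frac{2\re\big(X_k\sum_iF_i\bar W_i^\star\big)}{\sqrt{P\delta}\,m_1\Exp\bar F}
 +A_k^2\,\frac{\bar F-\Exp\bar F}{\Exp\bar F}+\frac{\sum_i(|\bar W_i|^2-1)}{P\delta m_1\Exp\bar F}.
\]
Since $\delta m_1\to1$, the first term has second moment $(2+o(1))A_k^2/P$.
The other two have mean absolute value $o(P^{-1/2})$, by~\eqref{eq:Fbar} and because $m_1=o(P)$.
Finally, $|\check A_k-A_k|\le|{\cal T}_k-A_k^2|/(\check A_k+A_k)$, and the factor $1/(\check A_k+A_k)$ is bounded and tends to $1/(2A_k)$ in probability.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sizeA}
 \check A_k-A_k\ \text{ has size at most }\ v_0=(2P)^{-1/2}.
\end{equation}

\subsection{The Phase Channel}
By~\eqref{eq:dual} and the compactness of ${\cal I}^2$, there is a finite set of windows with $w(0)=1$ that contains, for each $a,a'\in{\cal I}$, one with
\[
 {\cal E}\Big(w;\frac s{2a^2},\frac s{2a'^2}\Big)\le\frac{e^{2\eta}}{K(a,a')}.
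\]
Take the window of least cost for $(A_k,A_{k+1})$, and set $c_n=w[n-1]-w[n]$.
These coefficients vanish for $|n|$ beyond $O(\ell)=o(L)$. They satisfy $\sum_n|c_n|=O(1)$, $\sum_{n>0}c_n=1$ and $\sum_{n\le0}c_n=-1$.
The estimate of the phase jump is
\[
 \check\Psi_k=\angle\Big(\sum_{n>0}c_nY_{kL+n}\Big)\ominus\angle\Big(-\sum_{n\le0}c_nY_{kL+n}\Big).
\]
Divide the two expressions in parentheses by $bX_{k+1}e^{j\Theta_{kL}}$ and $bX_ke^{j\Theta_{kL}}$, and call the results $T_+$ and $T_-$.
Then $\check\Psi_k\ominus\Psi_k=\angle(1+T/T_-)$, where
\begin{equation}\label{eq:T}
 T=T_+-T_-=e^{-j\Theta_{kL}}\sum_nc_ne^{j\Theta_{kL+n}}+\widetilde W .
\end{equation}
The noise $\widetilde W$ is circularly symmetric Gaussian and independent of $\Theta$. On each side $\ell\sum_nc_n^2\to\|Dw\|_\pm^2$, so by~\eqref{eq:scales}
\begin{equation}\label{eq:Tnoise}
 \varepsilon^{-2}\expect{(\im\widetilde W)^2}\to\frac{s\|Dw\|_-^2}{2A_k^2}+\frac{s\|Dw\|_+^2}{2A_{k+1}^2}.
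\end{equation}

The sum in~\eqref{eq:T} can be handled without linearizing the exponential.
The carrier $e^{j\Theta(t)}$ has autocorrelation $e^{-\Xi(t)/2}$. By~\eqref{eq:structure}, its spectral measure $\mu$ is the symmetric infinitely divisible law with L\'evy density $S/(2\pi)$.
If the L\'evy measure of an infinitely divisible law has a regularly varying right tail, then the right tails of the law and of the L\'evy measure are asymptotically equal~\cite{EGV,Pakes}.
Thus $\mu((y,\infty))\sim\kappa y^{1-p}/(2\pi(p-1))$ as $y\to\infty$.

Let $\mu_\tau$ be $\varepsilon^{-2}$ times the image of $\mu$ under $\omega\mapsto\tau\omega$.
It follows that $\mu_\tau$ converges vaguely on $\RR\setminus\{0\}$ to $|x|^{-p}\diff x/(2\pi)$, and that $\mu_\tau(\{|x|>y\})=O(y^{1-p})$ uniformly in $y>0$.
The function $\hat c(x/\ell)$ converges locally uniformly to $-d(x)\hat w(x)$.
It contains the factor $(1-e^{-jx})^{\lceil p\rceil}$ with a bounded cofactor, so it is $O(\min\{1,|x|^{\lceil p\rceil}\})$.
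These bounds make the contributions of small and large $|x|$ uniformly small, and we obtain
\begin{equation}\label{eq:Tphase}
 \varepsilon^{-2}\,\Exp\Big|\sum_nc_ne^{j\Theta_{kL+n}}\Big|^2=\int|\hat c(x/\ell)|^2\mu_\tau(\diff x)
 \to\frac1{2\pi}\int_\RR\frac{|d\,\hat w|^2}{|x|^p}\diff x=\frac1{2\pi}\int_\Omega|\hat w|^2\sigma\diff x .
\end{equation}

By~\eqref{eq:Tnoise} and~\eqref{eq:Tphase}, $\expect{(\im T)^2}\le\varepsilon^2\big(e^{2\eta}/K(A_k,A_{k+1})+o(1)\big)$ and $\expect{|T|^2}=O(\varepsilon^2)$.
By~\eqref{eq:holder} and Gaussianity, every $L^q$ norm of $T_--1$ with $q<\infty$ is $O(\tau^{\min\{p-1,1\}/2})$.
Markov's inequality, with $q$ large, shows that the event $\{|T_--1|\le1/2,\ |T|\le1/4\}$ fails with probability $o(\varepsilon)$.
On this event,
\[
 |\angle(1+T/T_-)-\im T|\le4|T|^2+2|T|\,|T_--1|,
\]
and the right-hand side has mean $o(\varepsilon)$. Off the event the error is at most $\pi$. Hence
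\begin{equation}\label{eq:sizePsi}
 \check\Psi_k\ominus\Psi_k\ \text{ has size at most }\ v_k=e^\eta\varepsilon/\sqrt{K(A_k,A_{k+1})}.
\end{equation}

\subsection{The Achievable Rate}
We use an auxiliary backward channel, as in~\cite{Arnold}.
Let $\vartheta(z)=z^2/2$ for $|z|\le z_0$ and $\vartheta(z)=z_0|z|-z_0^2/2$ otherwise, with $z_0$ so large that $\int e^{-\vartheta}\le e^\eta\sqrt{2\pi}$.
The function $\varphi_v(z)=e^{-\vartheta(z/v)}/(e^\eta\sqrt{2\pi}\,v)$ has integral at most one.
Since $\vartheta$ is Lipschitz and at most $z^2/2$, an error $E$ of size at most $v$ satisfies
\begin{equation}\label{eq:huber}
 \expect{\log\varphi_v(E)}\ge-\tfrac12\log(2\pi ev^2)-\eta-o(1).
\end{equation}

Let $\pp_A$ be the density of $A_1^M$, and define
\[
 \imath_M=\log\frac{\prod_{k=1}^M\varphi_{v_0}(\check A_k-A_k)\prod_{k=1}^{M-1}2\pi\,\varphi_{v_k}(\check\Psi_k\ominus\Psi_k)}{\pp_A(A_1^M)}.
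\]
For fixed outputs, the mean of $e^{\imath_M}$ over an independent input is at most one: integrate first over the phase jumps and then over the amplitudes.
It follows that $I(X_1^M;Y_1^{ML})\ge\expect{\imath_M}$. Moreover, eventually,
\begin{align*}
 \lim_{M\to\infty}\frac{\expect{\imath_M}}M
 &\stackrel{(a)}{\ge}\h(A_2|A_1)+\frac12\log\frac P{\pi e}+\frac12\expect{\log\frac{2\pi K(A_1,A_2)}{e\varepsilon^2}}-4\eta
 \stackrel{(b)}{\ge}\Cbar-5\eta,
\end{align*}
where $(a)$ uses~\eqref{eq:sizeA}, \eqref{eq:sizePsi} and~\eqref{eq:huber}, and $(b)$ uses~\eqref{eq:chain}. Thus $\C\ge\Cbar-5\eta$.

It remains to construct codes. The estimation errors are shift-invariant functions of the amplitudes, the increments $N_n$, and the rotated noise $W_ne^{-j(\Phi_{\lceil n/L\rceil}+\Theta_n)}$. These three processes are independent.
The last two are mixing, because they are Gaussian with spectral densities, and the first is ergodic.
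So the joint process is ergodic under shifts by one symbol, and $\imath_M/M$ converges in probability to the above limit.

Draw the codewords independently from the input law, and decode to the unique codeword with $\imath_M>M(\Cbar-6\eta)$.
The transmitted codeword passes this test with probability tending to one. Any other passes with probability at most $e^{-M(\Cbar-6\eta)}$, by Markov's inequality.
Since $\expect{A_1^2}<1$, a codeword violates $\sum_kA_k^2\le M$ with vanishing probability. In that case we send zero and count an error.
Hence the rate $\Cbar-7\eta$ is achievable.

As $\eta$ is arbitrary, Lemma~\ref{lem:Gamma} and Secs.~\ref{Sec:upper} and~\ref{Sec:lower} prove Theorem~\ref{th:main}.

\section{Discussion}
\label{Sec:discussion}

All formulas below assume (A1), (A2) and $P,L\to\infty$, and they hold for $\Cfb$ as well as for $\C$.

Suppose first that $L^p/P\to0$. Then $K=J_\ZZ(0)$ is constant, $\rho_\lambda(K)=\frac12\sqrt{\pi K/\lambda}$, and the best $\lambda$ is $1/2$. Therefore
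\begin{equation}\label{eq:slow}
 \C=\frac12\log\frac{\pi J_\ZZ(0)\,PL^{p-1}}{e\kappa}+o(1).
\end{equation}

Suppose next that $L^p/P\to\infty$. The integrals~\eqref{eq:J} are
\[
 J_\RR(r)=\frac{r^{1/p-1}}{p\sin(\pi/p)},\qquad J_\RR(r,r')=\frac{r^{1/p}-r'^{1/p}}{(r-r')\sin(\pi/p)}.
\]
Let $\nu=1-1/(2p)$. By homogeneity $\rho_\lambda(K)=\lambda^{-\nu}\rho_1(K)$, so the best $\lambda$ is $\nu$, and
\begin{equation}\label{eq:fast}
 \C=\nu\log\frac{2eP}{\nu}-1-\frac12\log\Big(\kappa^{1/p}\sin\frac\pi p\Big)+\log\varrho_p+o(1).
\end{equation}
Here $\varrho_p$ is the largest eigenvalue on $L^2(0,\infty)$ of the kernel
\[
 \Big(\frac{a^{-2/p}-a'^{-2/p}}{a^{-2}-a'^{-2}}\Big)^{1/2}e^{-(a^2+a'^2)/2}.
\]
The transition between~\eqref{eq:slow} and~\eqref{eq:fast} is given by~\eqref{eq:Cbar} with $0<s<\infty$. In particular, for $L=\lceil\SNR^\alpha\rceil$ and every $\alpha>0$,
\begin{equation}\label{eq:prelog}
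 \lim_{\SNR\to\infty}\frac{\C}{\log\SNR}=\frac12+\frac{p-1}2\min\Big\{\alpha,\frac1p\Big\}.
\end{equation}

For Wiener phase noise we have $p=2$, $\kappa=\gamma^2$, $\sigma=1$ and $J_\ZZ(r)=(1+4r)^{-1/2}$. The comparison with~\eqref{eq:BK} is as follows.
\begin{itemize}
 \item For $0<\alpha<1/2$, \eqref{eq:slow} shows that~\eqref{eq:BK} is an equality, even with feedback.
 \item For $\alpha=1/2$ we have $K<1$ everywhere. The Hilbert--Schmidt norm of~\eqref{eq:kernel} at $\lambda=1/2$ is then smaller than $\rho_{1/2}(1)$, so~\eqref{eq:BK} is loose by a positive constant.
 \item For $\alpha>1/2$, \eqref{eq:fast} reads $\C=\frac34\log(8eP/3)-1-\frac12\log\gamma+\log\varrho_2+o(1)$. This supplies the constant that goes with the pre-log of~\cite{BR17}.
\end{itemize}

The formula depends on $S$ only through $\kappa$ and $p$.
For example, the stationary phase noise $S(\omega)=\gamma^2/(\omega^2+\omega_c^2)$ of a linearized first-order phase-locked loop has the same expansion as the free-running oscillator, including the constant term.
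Fractional Brownian phase noise with Hurst index $H\in(0,1)$ has $p=2H+1$, and its largest pre-log is $(4H+1)/(4H+2)$.
Spectra with the tails of flicker and random-walk frequency noise have $p=3$ and $p=4$. If they are flattened at low frequencies so as to meet our assumptions, their largest pre-logs are $5/6$ and $7/8$, reached with $\SNR^{1/3}$ and $\SNR^{1/4}$ samples per symbol.

Theorem~\ref{th:main} is asymptotic. It does not assert that $\C=\Cfb$ at finite SNR, and it does not cover bounded $L$.
Like~\eqref{eq:BK}, it concerns the model~\eqref{eq:model}, which omits the amplitude fading caused by the receive filter.

\section{Conclusions}
\label{Sec:conclusion}

For Gaussian phase noise that satisfies (A1) and (A2), the capacity of the oversampled discrete-time channel is $\C^*(P,L)+o(1)$ as the SNR and the oversampling factor grow.
Feedback gains only a vanishing amount. Under a per-codeword power constraint, the same is true of tolerating any fixed error probability below one.
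The pre-log increases with oversampling up to $L=\SNR^{1/p}$ and then stays at $1-1/(2p)$.

\appendices

\section{Proof of Lemma~\ref{lem:Gamma}}

We have $\Gamma(cK)=\Gamma(K)+\frac12\log c$. So for the first claim it suffices to show that $\Gamma(\widetilde K)\to\Gamma(K)$, where
\[
 \widetilde K(a,a')=\varepsilon^2K_{P,L}(a,a')=\ell^{p-1}J_\ZZ\Big(\frac{\ell^ps_P}{2a^2},\frac{\ell^ps_P}{2a'^2}\Big).
\]
First, $\widetilde K\to K$ pointwise. For $\TT=\ZZ$ this is the continuity of $J_\ZZ$. For $\TT=\RR$ it follows by dominated convergence from
\[
 \ell^{p-1}J_\ZZ(\ell^pr)=\frac1{2\pi}\int_{-\pi\ell}^{\pi\ell}\frac{\diff x}{4\ell^2\sin^2(x/(2\ell))\,\big(\sum_m|x+2\pi\ell m|^{-p}+r\big)},
\]
since the integrand is at most $(\pi^2/4)/(|x|^{2-p}+rx^2)$.

By~\eqref{eq:J}, $K$ is nondecreasing in each argument and $K(ca,ca')\le c^2K(a,a')$ for $c\ge1$. The same holds for $\widetilde K$.
So $\log\widetilde K\to\log K$ uniformly on compact subsets of $(0,\infty)^2$, and $\widetilde K=O(1+a^2+a'^2)$.
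For each $\lambda>0$ the kernels~\eqref{eq:kernel} then converge in Hilbert--Schmidt norm. This gives $\limsup\Gamma(\widetilde K)\le\Gamma(K)$.

For $n\ge2$ and $\lambda\ge0$, let $\rho_{\lambda,n}$ be the norm of~\eqref{eq:kernel} restricted to $[1/n,n]$. Put $\phi_n(\lambda)=\lambda+\log\rho_{\lambda,n}$ and $\Gamma_n(K)=\min_{\lambda\ge0}\phi_n(\lambda)$.
Restricting further to $[1/2,3/4]$ shows that $\phi_n(\lambda)\ge7\lambda/16-\text{const}$. Thus minimizers $\lambda_n$ exist and are bounded; let $\lambda_*$ be a limit point.
Each $\phi_n$ is continuous and $\phi_n$ increases with $n$, so
\[
 \lim_n\Gamma_n(K)\ge\sup_n\phi_n(\lambda_*)=\lambda_*+\log\rho_{\lambda_*}(K)\ge\Gamma(K).
\]
If $\lambda_*=0$, the last step holds because $\rho_0\ge\rho_\lambda$ for all $\lambda>0$.
Since $\Gamma(\widetilde K)\ge\Gamma_n(\widetilde K)\to\Gamma_n(K)$ for each $n$, we get $\liminf\Gamma(\widetilde K)\ge\Gamma(K)$.

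For the second claim, let $\mathsf k_n$ be the restricted kernel at $\lambda_n$. It is symmetric, continuous and positive.
By Jentzsch's theorem, its norm $\rho$ is a simple eigenvalue with a positive continuous eigenfunction $\psi$, which we normalize in $L^2$.
The transition density $\mathsf k_n(a,a')\psi(a')/(\rho\,\psi(a))$ defines an ergodic chain with stationary density $\psi^2$.
Differentiating the simple eigenvalue gives $\phi_n'(\lambda_n)=1-\expect{A_1^2}$.
By minimality, $\expect{A_1^2}\le1$ and $\lambda_n\expect{A_1^2}=\lambda_n$. Hence
\[
 \h(A_2|A_1)=\log\rho-\expect{\log\mathsf k_n(A_1,A_2)}=\Gamma_n(K)-\tfrac12\expect{\log K(A_1,A_2)}.
\]
Take $n$ with $\Gamma_n(K)\ge\Gamma(K)-\eta/2$, and multiply the chain by $e^{-\eta/4}$.
This makes $\expect{A_1^2}<1$ and lowers each term on the left of~\eqref{eq:chain} by at most $\eta/4$.

\section{Proof of Lemma~\ref{lem:WH}}

Write $\sigma_\pm=\sigma+r_\pm|d|^2$, $\delta=r_+-r_-$ and $J=J_\TT(r_-,r_+)$.
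We first construct a real function $w$ with $|\hat w|\le\text{const}/\sigma_-$ such that
\begin{equation}\label{eq:EL}
 \sigma\hat w+d^\star(r_-\hat z_-+r_+\hat z_+)=1,\qquad w(0)=J .
\end{equation}
Here $z_-$ and $z_+$ are the restrictions of $Dw$ to $\{t\le0\}$ and $\{t>0\}$.
The bound on $\hat w$ implies that $\hat w$ is integrable, and square integrable with weight $\sigma+|d|^2$.
If $\delta=0$, then $\hat w=1/\sigma_-$ works; this includes the case $r_\pm=0$ on $\ZZ$. So let $\delta\ne0$.

\emph{Factorization.}
The function $\log(\sigma_+/\sigma_-)$ is even and bounded, and its modulus is at most $|\delta||d|^2/\min\{\sigma_-,\sigma_+\}$.
Hence $\hat F=\log(\sigma_+/\sigma_-)/d$ is in $L^2(\Omega)$, and $F$ is real.
On $\RR$ the function $F$ is odd, and on $\ZZ$ it satisfies $F(-n)=-F(n-1)$.
Let $f=F1_{\{t\ge0\}}$ and $h=d\hat f$. By these symmetries $F-f$ has transform $(d^\star/d)\hat f^\star$, so
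\begin{equation}\label{eq:factor}
 h+h^\star=\log(\sigma_+/\sigma_-).
\end{equation}

We use standard facts on Hardy spaces~\cite{Hoffman}.
On $\ZZ$, $h$ belongs to $H^2$ of the disc in the variable $e^{-jx}$.
On $\RR$, $h/(1+jx)$ belongs to $H^2$ of the lower half-plane, so $h$ belongs to $H^2$ of the disc after a conformal map.
In both cases the real part of the analytic extension of $h$ is the Poisson integral of its boundary values. It is therefore bounded, by~\eqref{eq:factor}.
The entire functions $\chi_1(z)=(e^z-1)/z$ and $\chi_2(z)=(e^z-1-z)/z^2$ are bounded on vertical strips.
So $\chi_i(\pm h)\in H^\infty$, and multiplying a transform by one of these functions preserves support in $\{t\ge0\}$.

\emph{Solution.} Set $\hat w=e^{-h}/\sigma_-$. By~\eqref{eq:factor},
\begin{equation}\label{eq:wid}
 \delta|d|^2\hat w=e^{h^\star}-e^{-h}.
\end{equation}
Consequently
\[
 d\hat w=\frac{1-e^{-h}}{\delta d^\star}+\frac{e^{h^\star}-1}{\delta d^\star}
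 =\frac1\delta\,\frac d{d^\star}\,\chi_1(-h)\hat f+\frac1\delta\big(\chi_1(h)\hat f\big)^\star .
\]
The ratio $d/d^\star$ is $-e^{-jx}$ on $\ZZ$ and $-1$ on $\RR$.
So the two terms are transforms of functions supported in $\{t>0\}$ and $\{t\le0\}$, and they must be $\hat z_+$ and $\hat z_-$.
The left-hand side of the first equation in~\eqref{eq:EL} is now $\sigma_-\hat w+\delta d^\star\hat z_+=e^{-h}+(1-e^{-h})=1$.

To find $w(0)$, expand~\eqref{eq:wid} as
\[
 \delta\hat w=\frac{h+h^\star}{|d|^2}+\Big(\frac{h^2\chi_2(h)}{|d|^2}\Big)^\star-\frac{h^2\chi_2(-h)}{|d|^2}.
\]
The function $h^2\chi_2(\pm h)/|d|^2$ is the product of $(d/d^\star)\hat f$ and $\chi_2(\pm h)\hat f$.
These are transforms of square integrable functions supported in $\{t>0\}$ and $\{t\ge0\}$.
The convolution of those functions vanishes at $0$, so the product has integral zero. Therefore
\[
 w(0)=\frac1{2\pi\delta}\int_\Omega\frac{\log(\sigma_+/\sigma_-)}{|d|^2}\diff x=\frac1\delta\int_{r_-}^{r_+}J_\TT(r)\diff r=J,
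\]
and~\eqref{eq:EL} is proved.

\emph{Windows.} Multiply the first equation in~\eqref{eq:EL} by $\hat w^\star$ and integrate. This gives ${\cal E}(w;r_-,r_+)=w(0)=J$.
So $w/J$ has value $1$ at $0$ and cost $1/J$.
Both the cost and the value at $0$ are continuous functions of $\hat w\in L^2((\sigma+|d|^2)\diff x)$, because $1/(\sigma+|d|^2)$ is integrable.

Transforms of windows are dense among the transforms of real functions in this space.
Indeed, $1-e^{-jx}\ne0$ almost everywhere, and the weight $|1-e^{-jx}|^{2\lceil p\rceil}(\sigma+|d|^2)$ is at most a constant times $1+x^2$.
For such a weight, transforms of compactly supported (smooth) functions are dense in the weighted $L^2$ space.
This proves~\eqref{eq:dual}.

\emph{Profiles.} Let $v=-r_-z_--r_+z_+$ and $u=1_{\{t>0\}}-v$. Then $\hat{\dot u}=1+d^\star\hat v=\sigma\hat w$ by~\eqref{eq:EL}.
With $u^\circ=v$, the expression in braces in~\eqref{eq:primal} equals ${\cal E}(w;r_-,r_+)=J$. It remains to approximate $u$ by unit profiles.

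On $\ZZ$ the ratio $|d|^2/\sigma$ is bounded. So the expression is continuous in $v\in\ell^2$, and we may truncate $v$.
On $\RR$, take any unit profile $u_0$. The function $u-u_0$ is square integrable and has finite norm $\|\cdot\|_\sigma$, so it lies in the Sobolev space of order $p/2$.
Smooth compactly supported functions are dense in that space, and the expression is continuous under perturbations in it. This proves~\eqref{eq:primal}.

\section{Proof of Lemma~\ref{lem:split}}

The sum in~\eqref{eq:split} vanishes at $n=1$ once $L>n_0$.
It suffices to show that the covariance matrix of its increments is at most that of $N_1^{ML-1}$. The difference is then the covariance matrix of the increments of an independent Gaussian vector $\Theta^\perp$ with $\Theta_1^\perp=0$.

Let $\mathbf g$ be the column vector formed by an orthonormal basis of $({\cal G},\|\cdot\|_\sigma)$. For a finitely supported real sequence $c$, put
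\[
 \mathbf y_k=\sum_nc_n\big(\mathbf g[n+1-kL]-\mathbf g[n-kL]\big),\qquad
 \mathbf e(x)=\sum_n\big(\mathbf g[n+1]-\mathbf g[n]\big)e^{-jxn/\ell}.
\]
We must show that
\begin{equation}\label{eq:goal}
 \varepsilon^2\sum_{k=1}^{M-1}|\mathbf y_k|^2\le(1+\eta)\Var\Big(\sum_nc_nN_n\Big).
\end{equation}
With $\hat{\mathbf y}(\omega)=\sum_{k=1}^{M-1}\mathbf y_ke^{-j\omega k}$, we have
\begin{align*}
 \Big(\sum_k|\mathbf y_k|^2\Big)^2
 &\stackrel{(a)}{=}\Big(\frac\Delta{2\pi}\int_{-\pi L}^{\pi L}\hat c(\omega\Delta)^\star\,\hat{\mathbf y}(\omega)^{\mathsf T}\mathbf e(\omega\tau)\diff\omega\Big)^2\\
 &\stackrel{(b)}{\le}\Var\Big(\sum_nc_nN_n\Big)\,\frac1{2\pi}\int_{-\pi L}^{\pi L}\frac{|\hat{\mathbf y}(\omega)^{\mathsf T}\mathbf e(\omega\tau)|^2}{S_N(\omega)}\diff\omega\\
 &\stackrel{(c)}{\le}\Var\Big(\sum_nc_nN_n\Big)\,\Big(\sum_k|\mathbf y_k|^2\Big)\,\varepsilon^{-2}\sup_{0<|\omega|<\pi}\|\mathbf R(\omega)\|_{\rm op},
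\end{align*}
where $(a)$ is Parseval's identity, $(b)$ follows from the Cauchy--Schwarz inequality and~\eqref{eq:increments}, and $(c)$ uses the $2\pi$-periodicity of $\hat{\mathbf y}$. Here
\[
 \mathbf R(\omega)=\tau\sum_{m:\,|x_m|\le\pi\ell}\frac{\mathbf e(x_m)\mathbf e(x_m)^{\mathsf H}}{\sigma_P(x_m)},\qquad x_m=\tau(\omega+2\pi m),
\]
and
\[
 \sigma_P(x)=\frac{\tau S_N(x/\tau)}{\varepsilon^2}=4\ell^2\sin^2\Big(\frac x{2\ell}\Big)\sum_{m\in\ZZ}\frac{S((x+2\pi\ell m)/\tau)}{\kappa\tau^p}.
\]

The matrix $\mathbf R(\omega)$ is a Riemann sum with mesh $2\pi\tau$.
On compact subsets of $\Omega\setminus\{0\}$ we have $\mathbf e\to\hat{\dot{\mathbf g}}$ uniformly, and $\sigma_P\to\sigma$ uniformly by (A1).
The function $\mathbf e$ is uniformly bounded, and $\sigma_P(x)\ge(2/\pi^2)|x|^{2-p}$ for $\tau\omega_0<|x|\le\pi\ell$.
The remaining terms are controlled uniformly in $\omega$ as follows.
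\begin{itemize}
 \item There are $O(1)$ terms with $|x_m|\le\tau\omega_0$. Each is $O(\varepsilon^2)$ by~\eqref{eq:floor}.
 \item For fixed $x_0>0$, the terms with $\tau\omega_0<|x_m|\le x_0$ add up to $O(x_0^{p-1})$.
 \item If $\TT=\RR$, repeated summation by parts gives $|\mathbf e(x)|=O(|x|^{-q})$ on $|x|\le\pi\ell$, for every integer $q\ge1$. So the terms with large $|x_m|$ have a uniformly small sum.
\end{itemize}
Hence $\mathbf R(\omega)$ converges uniformly to $(2\pi)^{-1}\int_\Omega\hat{\dot{\mathbf g}}\,\hat{\dot{\mathbf g}}^{\mathsf H}/\sigma\diff x$, which is the identity matrix by orthonormality.
Thus~\eqref{eq:goal} holds eventually, for all $M$ and $c$.

\section{Proof of Lemma~\ref{lem:Renyi}}

Both sides scale in the same way under dilations, so assume $\mathsf I(f)=1$. Then $f\le\int|f'|\le1$.
Let $m=\int f^{1+\eta}$ and $g=f^{1+\eta}/m$. Since $f\le1$, we have $\mathsf I(g)\le(1+\eta)^2/m$.
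The relative entropy of $g$ with respect to $f$ is $\eta\int g\log f-\log m$, and it is nonnegative. Therefore
\[
 \frac{\log m}\eta\le(1+\eta)\int g\log f-\log m=-\h(g)\stackrel{(a)}{\le}\frac12\log\frac{\mathsf I(g)}{2\pi e}\le\eta-\frac12\log m-\frac12\log(2\pi e),
\]
where $(a)$ is Stam's inequality $e^{2\h(g)}\mathsf I(g)\ge2\pi e$~\cite{Stam}. Rearranging, and using $\log(2\pi e)<4$, we obtain
\[
 \log m\le\eta\,\frac{\eta-\frac12\log(2\pi e)}{1+\eta/2}\le2\eta^2-\frac\eta2\log(2\pi e).
\]

\end{document}
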